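\documentclass[9pt, technote, final, twocolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Coset Proof of the Undetectability Criterion for Linear Systems with Side Initial State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kar, and Moura characterized the undetectable attacks on a noise-free, discrete-time, linear time-invariant system with $n$ states, for detectors that see at least $n$ output samples and a trusted linear function of the initial state. This note proves their theorem from the definitions in one paragraph. The data that a fixed attack can produce form a coset of the attack-free data, and the attack is undetectable exactly when that coset contains zero. We also give short proofs of their three companion theorems: on extending undetectable attacks and on windowed detection, both for observable systems, and on zero state inducing attacks, for linearly independent attack channels. The windowed detector needs only $\nu+1$ samples per window, where $\nu\le n$ is the observability index.
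\end{abstract}

\section{Introduction}\label{sect: introduction}
An adversary with access to the actuators and sensors of a cyber-physical system may be able to disturb the plant while its measurements still look normal. One way to do so is to imitate the response to a different initial state. Trusted knowledge of the initial state, even if partial, restricts this strategy. For noise-free linear systems, the main theorem of Chen, Kar, and Moura~\cite[Theorem~1]{Chen} determines exactly which attacks remain undetectable.

Existing arguments pass through indistinguishability: the attacked output from one initial state equals the attack-free output from another. Reference~\cite[Lemma~4.1 and Theorem~4.5]{Pasqualetti} uses this criterion, without side information, to relate undetectable attacks to zero dynamics. Reference~\cite{Chen} states a version with side information as its Lemma~2, without proof, and derives each direction of its main theorem from that lemma by a change of variables. The authors of~\cite[Definition~5 and Lemma~7]{John} allow an arbitrary set of initial states, and take indistinguishability as the definition of undetectability.

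The closest method to ours is that of~\cite{Chong, Tang}, which treats attack-free outputs as the words of a linear code. In particular, \cite[Theorem~VII.1]{Tang} observes that a residual test misses an additive sensor attack exactly when the attack signal is itself an attack-free output. Those papers concern sensor attacks without side information, and~\cite{Tang} defines detectability by this membership condition. We borrow their coding viewpoint, in which cosets are a standard tool, and apply it to the output and the side information together.

We give four proofs. First, and principally, we prove the main theorem of~\cite{Chen} at full strength by one chain of equivalences. The earlier proof is short once its lemma is granted, and it rests on the same linearity as ours. The simplification is that we need no such lemma, no pair of initial states, and no separate argument for each direction; the lemma becomes a corollary. Second, for observable systems, we prove the extension theorem without partitioning block matrices. Third, for linearly independent attack channels, the same reasoning gives the theorem on zero state inducing attacks. Finally, for observable systems, we prove the correctness of the windowed detector by examining one window, in place of the two-stage induction in~\cite{Chen}. This argument also identifies the shortest window that works at all horizons. That length is as expected from the classical relation between the lag of a linear system and its observability index~\cite{Willems}.

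Section~\ref{sect: background} fixes the model and definitions. Section~\ref{sect: mainResults} states the theorems, and Section~\ref{sect: proofs} proves them using only elementary linear algebra. Section~\ref{sect: example} works through an example, and Section~\ref{sect: conclusion} concludes.

\section{Background}\label{sect: background}

\subsection{System Model}
We use the model of~\cite{Chen}. After the response to any known input is subtracted, the system $\Sigma=(A,B,C,D)$ obeys
\begin{equation}\label{eqn: model}
\begin{split}
x(k+1)&=Ax(k)+Ba(k),\\
y(k)&=Cx(k)+Da(k),
\end{split}
\end{equation}
with state $x(k)\in\mathbb{R}^n$, $n\geq 1$, output $y(k)\in\mathbb{R}^p$, and attack $a(k)\in\mathbb{R}^s$. Stack $y(0),\dots,y(T)$ into a column $Y(T)$, and $a(0),\dots,a(T)$ into a column $E(T)$. Then
\begin{align}
Y(T)&=\mathcal{O}_Tx(0)+\mathcal{M}_TE(T),\label{eqn: output}\\
x(T+1)&=A^{T+1}x(0)+\mathcal{C}_TE(T).\label{eqn: state}
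\end{align}
With blocks indexed from $0$ to $T$, block row $i$ of $\mathcal{O}_T$ is $CA^i$, and block column $j$ of $\mathcal{C}_T$ is $A^{T-j}B$. Block $(i,j)$ of $\mathcal{M}_T$ is $CA^{i-j-1}B$ for $i>j$, $D$ for $i=j$, and $0$ for $i<j$. We write $\mathcal{N}(\cdot)$ for the null space.

The side information is $y_\Omega=\Omega x(0)$, where $\Omega\in\mathbb{R}^{q\times n}$ is arbitrary. The attack has no effect on it. We call the pair $(Y(T),y_\Omega)$ a \emph{record}. The attack-free records form the subspace
\begin{equation}\label{eqn: records}
\mathcal{R}_T=\left\{(\mathcal{O}_T\xi,\ \Omega\xi):\xi\in\mathbb{R}^n\right\}.
\end{equation}

The next two assumptions are standing hypotheses in~\cite{Chen}. We use them only where we name them.
\begin{assumption}\label{a: observable}
$(A,C)$ is observable, i.e., $\mathcal{O}_{n-1}$ is injective.
\end{assumption}
\begin{assumption}\label{a: injective}
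The attack channels are linearly independent, i.e., $\mathcal{N}(B)\cap\mathcal{N}(D)=\{0\}$.
\end{assumption}
\noindent Under Assumption~\ref{a: observable}, the \emph{observability index} $\nu\le n$ is the least positive integer for which $\mathcal{O}_{\nu-1}$ is injective.

\subsection{Extended System Subspaces}
Say that an input sequence \emph{silences} a state $\theta$ if, when it is applied from $x(0)=\theta$, the output is zero for as long as the sequence lasts. Thus $E(T)$ silences $\theta$ exactly when $\mathcal{O}_T\theta+\mathcal{M}_TE(T)=0$. The empty sequence silences every state. The following subspaces are classical~\cite{Molinari, Trentelman}; our definitions agree with those of~\cite{Chen}.

\begin{definition}[Weakly Unobservable Subspace]\label{def: V}
$\mathcal{V}(\Sigma)$ consists of the states that are silenced by some input sequence of length $n$.
\end{definition}

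\begin{definition}[One-Step Output-Nulling Reachable Subspace]
$\mathcal{W}_1=\{Ba: a\in\mathcal{N}(D)\}$.
\end{definition}

\subsection{Dynamic Attack Detection: Preliminaries}
A detector is any map from $\mathbb{R}^{p(T+1)}\times\mathbb{R}^q$ to $\{\text{Attack},\text{No Attack}\}$. Its design may use $A$, $C$, and $\Omega$, but not $B$, $D$, or $x(0)$. It \emph{accepts} the records that it maps to ``No Attack.''

\begin{definition}[Consistency and Soundness~\cite{Chen}]
A detector is consistent if it accepts every record in $\mathcal{R}_T$. A consistent detector is sound if each record that it accepts is accepted by all consistent detectors.
\end{definition}

\begin{definition}[Undetectable Attack~\cite{Chen}]\label{def: undetectable}
$E(T)$ is undetectable if, whatever the initial state, the resulting record is accepted by all consistent detectors.
\end{definition}

\noindent We include $E(T)=0$ among the undetectable attacks. Let $\psi^\star$ be the detector that accepts $\mathcal{R}_T$ and nothing else. It is admissible, since~\eqref{eqn: records} involves only $A$, $C$, and $\Omega$.

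\subsection{Problem Statement}
The main problem is to describe the undetectable attacks, starting from Definition~\ref{def: undetectable}. The companion problems ask when such an attack can be continued indefinitely, when an attack can leave the output unchanged indefinitely, and how to implement $\psi^\star$ with a sliding window.

\section{Main Results}\label{sect: mainResults}
Theorems~\ref{thm: main}--\ref{thm: window} contain the theorems of~\cite{Chen} that bear the same numbers.

\subsection{Initial State Information and Undetectable Attacks}

\begin{theorem}[Undetectability Criterion]\label{thm: main}
Let $\Sigma$ and $\Omega$ be arbitrary, and let $T\ge n-1$. Then $E(T)$ is undetectable if and only if
\[
\mathcal{M}_TE(T)=-\mathcal{O}_T\theta\quad\text{for some }\theta\in\mathcal{N}(\Omega)\cap\mathcal{V}(\Sigma).
\]
\end{theorem}

\noindent In words, an attack is undetectable exactly when it can produce the all-zero record. For $\Omega=0$, the state $\theta$ may be any point of $\mathcal{V}(\Sigma)$. For injective $\Omega$, the condition reads $\mathcal{M}_TE(T)=0$. These two cases are Corollaries~1 and~2 of~\cite{Chen}. Our proof also yields its Lemma~2, in the following form.

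\begin{corollary}[Indistinguishability]\label{cor: dichotomy}
For $T\geq n-1$, $E(T)$ is undetectable if and only if it produces a record in $\mathcal{R}_T$ from at least one initial state. Hence $\psi^\star$ reports every detectable attack from every initial state.
\end{corollary}

\subsection{Extensions of Undetectable Attacks}
An \emph{extension} of $E(T)$ to time $T'>T$ appends inputs $a(T+1),\dots,a(T')$ to it. Under Assumption~\ref{a: observable}, $\mathcal{O}_T$ is injective for $T\geq n-1$, so $E(T)$ silences at most one state.

\begin{theorem}[Indefinite Extension]\label{thm: extension}
Let Assumption~\ref{a: observable} hold and $T\ge n-1$. Let $E(T)$ be undetectable, with $\theta$ as in Theorem~\ref{thm: main}, and put
\[
z=\mathcal{C}_TE(T)+A^{T+1}\theta .
\]
Then $E(T)$ has an undetectable extension to every time $T'>T$ if and only if $z\in\mathcal{V}(\Sigma)$.
\end{theorem}

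\noindent The proof shows that either a single infinite continuation works for all $T'$, or every extension to time $T+n$ is detectable.

\subsection{Zero State Inducing Attack}
Following~\cite{Chen}, call $E(T)$ \emph{zero state inducing} if $\mathcal{M}_TE(T)=0$, that is, if it silences the state $0$.

\begin{theorem}[Zero State Inducing Attacks of Every Length]\label{thm: zero}
Let Assumption~\ref{a: injective} hold. Zero state inducing attacks $E(T)$ with $a(0)\ne0$ exist for all $T\ge0$ if and only if $\mathcal{W}_1\cap\mathcal{V}(\Sigma)\ne\{0\}$. In that case they can be taken to be the initial segments of one infinite sequence.
\end{theorem}

\subsection{Attack Detection With Side Information}
Fix a window length $l\ge1$ and a horizon $T\ge l-1$. Stack $y(k-l+1),\dots,y(k)$ into $\overline{Y}(k)$. The windowed detector $\psi_l$ accepts a record when
\begin{align}
&(\overline{Y}(l-1),\,y_\Omega)\in\mathcal{R}_{l-1},\label{eqn: firstTest}\\
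&\overline{Y}(k)\in\operatorname{range}\mathcal{O}_{l-1}\quad\text{for } l\le k\le T.\label{eqn: laterTests}
\end{align}
This is the detector of~\cite{Chen}, where each membership is tested by comparing a vector with its orthogonal projection. The tests~\eqref{eqn: laterTests} are parity checks of the kind used in fault detection~\cite{Chow}.

\begin{theorem}[Windowed Detection]\label{thm: window}
Let Assumption~\ref{a: observable} hold, and let $\Omega$ be arbitrary.
\begin{enumerate}
\item If $l\ge\nu+1$ and $T\ge l-1$, then $\psi_l$ accepts exactly $\mathcal{R}_T$, and so is consistent and sound.
\item If $l\le\nu\le T$, then $\psi_l$ accepts a record outside $\mathcal{R}_T$, and so is not sound.
\end{enumerate}
\end{theorem}

\noindent Since $\nu\le n$, part~1 covers the range $l\ge n+1$ treated in~\cite{Chen}. Part~2 concerns the detector alone: whether a particular attacker can produce the offending record depends on $B$ and $D$.

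\section{Proof of Main Results}\label{sect: proofs}

\subsection{Proof of Theorem~\ref{thm: main}}
\begin{proof}
Every consistent detector accepts $\mathcal{R}_T$, and the consistent detector $\psi^\star$ accepts nothing more. So the records accepted by all consistent detectors are exactly those in $\mathcal{R}_T$. By~\eqref{eqn: output}, as the initial state varies, the records produced by $E(T)$ fill the coset $d+\mathcal{R}_T$, where $d=(\mathcal{M}_TE(T),0)$. Cosets of a subspace are equal or disjoint, so
\begin{align*}
E(T)\text{ is undetectable}
&\iff d+\mathcal{R}_T\subseteq\mathcal{R}_T\\
&\iff 0\in d+\mathcal{R}_T .
\end{align*}
The last condition says that $\mathcal{M}_TE(T)+\mathcal{O}_T\theta=0$ and $\Omega\theta=0$ for some $\theta$. Any such $\theta$ is silenced by the first $n\le T+1$ inputs of $E(T)$, and so lies in $\mathcal{V}(\Sigma)$ by definition.
\end{proof}

\noindent Corollary~\ref{cor: dichotomy} follows because $d+\mathcal{R}_T$ is contained in $\mathcal{R}_T$ as soon as it meets $\mathcal{R}_T$.

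\subsection{Proof of Theorem~\ref{thm: extension}}
Theorems~\ref{thm: extension} and~\ref{thm: zero} need one classical fact~\cite{Molinari, Trentelman}, which~\cite{Chen} quotes. For completeness, we prove it by the usual dependence argument for Krylov sequences.

\begin{lemma}\label{lem: forever}
Every state in $\mathcal{V}(\Sigma)$ is silenced by an infinite input sequence.
\end{lemma}
\begin{proof}
Let $a(0),\dots,a(n-1)$ silence $x(0)$. The $n+1$ states $x(0),\dots,x(n)$ are linearly dependent, so some $x(j)$ lies in $S=\operatorname{span}\{x(i):i<j\}$, the empty span being $\{0\}$. At each $x(i)$ with $i<j$, there is an input, namely $a(i)$, that gives zero output and a next state in $S$. By linearity, there is such an input at every point of $S$. Start from $x(0)\in S$ and apply such inputs forever.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm: extension})]
By Theorem~\ref{thm: main}, an extension is undetectable exactly when it silences a state in $\mathcal{N}(\Omega)\cap\mathcal{V}(\Sigma)$. The only candidate is $\theta$, because $E(T)$ silences no other state. By~\eqref{eqn: state}, $E(T)$ drives $\theta$ to $z$. Hence an extension is undetectable exactly when its appended inputs silence $z$. For $T'=T+n$, this requires $z\in\mathcal{V}(\Sigma)$. Conversely, if $z\in\mathcal{V}(\Sigma)$, Lemma~\ref{lem: forever} supplies such inputs for all $T'$ at once.
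\end{proof}

\subsection{Proof of Theorem~\ref{thm: zero}}
\begin{proof}
As in~\cite{Chen}, split off the first input: $E(T)$ silences $0$ exactly when $Da(0)=0$ and $a(1),\dots,a(T)$ silences $Ba(0)$. By Assumption~\ref{a: injective}, $B$ maps $\mathcal{N}(D)$ bijectively onto $\mathcal{W}_1$. So such an attack with $a(0)\neq0$ exists exactly when $T$ inputs can silence a nonzero state of $\mathcal{W}_1$. For $T=n$, this says that $\mathcal{W}_1\cap\mathcal{V}(\Sigma)\ne\{0\}$. Conversely, Lemma~\ref{lem: forever}, applied to a nonzero state of this intersection, supplies such inputs for all $T$ at once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: window}}
\begin{proof}
\textit{(Part 1)} The accepted records form a subspace. It contains $\mathcal{R}_T$, since the attack-free windows from the initial state $\xi$ are $\mathcal{O}_{l-1}A^{k-l+1}\xi$. Given any accepted record, use~\eqref{eqn: firstTest} to subtract an element of $\mathcal{R}_T$ so that $y_\Omega=0$ and $y(0)=\dots=y(l-1)=0$. The remainder is still accepted. Suppose that it has a first nonzero sample $y(k)$. Then $k\ge l$, so $\overline{Y}(k)=\mathcal{O}_{l-1}w$ for some $w$ by~\eqref{eqn: laterTests}. The first $l-1\ge\nu$ samples of this window vanish, which forces $w=0$ and hence $y(k)=0$, a contradiction. The remainder is therefore zero, and the given record lies in $\mathcal{R}_T$.

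\textit{(Part 2)} By minimality of $\nu$, there is $w\ne0$ with $CA^iw=0$ for $0\le i<\nu-1$. As $\mathcal{O}_{\nu-1}$ is injective, $CA^{\nu-1}w\ne0$. Take the record with $y(T)=CA^{\nu-1}w$ and all other entries zero. Its last window is $\mathcal{O}_{l-1}A^{\nu-l}w$. Since $T\ge l$, every other test, including~\eqref{eqn: firstTest}, sees only zeros. So the record is accepted. It is not in $\mathcal{R}_T$, because an attack-free output that begins with $T\ge\nu$ zero samples comes from the zero state.
\end{proof}

\section{Numerical Example}\label{sect: example}
Consider a vehicle whose state is its position and velocity. Its position is measured and its actuator is attacked:
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\2\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0.
\]
Here $\nu=2$, and $\mathcal{V}(\Sigma)$ is spanned by $\theta=(0,1)^\top$. From $x(0)=\theta$, the attack $a(k)=(-1)^{k+1}$ gives $x(k)=(-1)^k\theta$ and $y(k)=0$.

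If the initial position is trusted, $\Omega=[\,1\ \ 0\,]$, then this record is zero, and the attack is undetectable for every $T\ge1$. If the initial velocity is trusted, $\Omega=[\,0\ \ 1\,]$, then the quantity $y(1)-y(0)-y_\Omega$ equals $0$ on $\mathcal{R}_T$ and $-1$ on the whole coset of the attack. The detector $\psi_3$ thus raises an alarm in its first window, from every initial state.

For the four-state aircraft model in~\cite[Section~V]{Chen}, $\mathcal{N}(C)$ is spanned by the third coordinate vector $e_3$, and $CAe_3=(-0.003,\,1.847,\,0.068)^\top\ne0$. Hence $\nu=2$, and windows of three samples suffice where the bound $l\ge n+1$ asks for five.

\section{Conclusion}\label{sect: conclusion}
Once the output and the side information are treated as one record, the undetectability criterion of~\cite{Chen}, for $T\ge n-1$, is the statement that a coset lies in its subspace exactly when it contains zero. Under the hypotheses of~\cite{Chen}, the theorems on extensions and on zero state inducing attacks follow by continuing a trajectory with zero output. The correctness of the windowed detector follows by examining the first sample at which a record departs from an attack-free one.

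\end{document}
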